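# How much is lost when decision rules ignore constraint-wise uncertainty?

Claude

*Autonomous unpublished manuscript*

**Abstract** Marandi and den Hertog proved that, under convexity and compactness assumptions, decision rules in Adjustable Robust Optimization can ignore the constraint-wise uncertain parameters without loss. For affine rules they needed fixed recourse with respect to these parameters. In this paper, we determine the loss without that assumption. Consider linear problems with a nonnegative cost, in which the constraint-wise parameters lie in convex compact sets and multiply the adjustable variables only in the objective. We prove that ignoring them increases the optimal value over affine rules by a factor of at most $1+\sqrt2$. The factor is the golden ratio $(1+\sqrt5)/2$ if the other parameters do not multiply the adjustable variables in the objective. If either uncertainty set is centrally symmetric, the two factors become $2$ and $(5-\sqrt5)/2$. All four constants are best possible. In our examples an affine rule in all parameters is fully optimal, and polynomial rules of any fixed degree in the other parameters asymptotically suffer the whole loss. For rules of degree $r$ in the constraint-wise parameters, the sharp factor is $(r+1)^2$. For convex objectives, no constant factor exists.

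**Keywords** Adjustable Robust Optimization, Constraint-wise Uncertainty, Hybrid Uncertainty, Affine Decision Rules, Lower Bounds

**Mathematics Subject Classification** 90C17, 90C47, 41A17

## 1 Introduction

In Adjustable Robust Optimization (ARO), introduced by Ben-Tal et al. [1], some decisions are functions of the uncertain parameters. These functions, called decision rules, are usually restricted to be affine. Each parameter that a rule may read adds variables to the problem. If the parameter also multiplies an adjustable variable, it adds non-concave quadratic terms as well [1,16]. It is therefore useful to know which parameters can be left out.

Ben-Tal et al. [1] show that static solutions are optimal for linear problems with constraint-wise uncertainty, under convexity and compactness assumptions. Marandi and den Hertog [11] extend this to convex-concave problems with hybrid uncertainty, which have a constraint-wise parameter $\zeta$ and a shared parameter $\alpha$. They prove that unrestricted rules can ignore $\zeta$ [11, Corollary 1]. They prove the same for separable and affine rules when the problem is fixed recourse with respect to $\zeta$ [11, Theorem 3 and Corollary 2], and they caution that the first result gives no such guarantee in general. Bertsimas et al. [2] rederive the first result for linear fixed recourse problems by Fourier–Motzkin elimination.

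Most approximation results in ARO compare a class of rules with fully adjustable ones. See [5,7] for static solutions, [4,8] for affine rules, and [10] for a characterization of when affine rules are exact under fixed recourse. The closest tool for our question is the symmetry argument of Bertsimas and Goyal [3] and Bertsimas et al. [6], which replaces a parameter by a central point of its uncertainty set. Applied to a nonnegative cost that is affine in $\zeta$, it gives the factor $2$ for a centrally symmetric set, but only $l+1$ for an $l$-dimensional simplex. We know of no earlier dimension-free bound for general convex sets, and of no earlier lower bound under the assumptions of [11, Corollary 1].

This paper makes three contributions. The factors below refer to linear problems with a nonnegative cost, in which $\zeta$ lies in a convex compact set and multiplies the adjustable variables only in the objective.

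1. We show that $\zeta$ can be replaced by a constant in any affine rule, at the price of the factor in Table 1. More generally, we bound the resulting violation of any linear constraint with constraint-wise uncertain coefficients.
2. We construct examples showing that no entry of Table 1 can be improved. This remains true if the rule that ignores $\zeta$ may be any polynomial in $\alpha$ of degree $o(\log k)$, where $k$ is the dimension of $\zeta$.
3. We find the sharp factors for two larger classes. The factor is $(r+1)^2$ for rules of degree $r$ in $\zeta$. It is $2$ for continuous separable rules, provided that $\alpha$ does not multiply the adjustable variables in the objective.

**Table 1** Sharp factors for affine rules.

| | General sets | Either set centrally symmetric |
|---|---|---|
| Fixed recourse in $\alpha$ | $(1+\sqrt5)/2\approx1.618$ | $(5-\sqrt5)/2\approx1.382$ |
| General recourse | $1+\sqrt2\approx2.414$ | $2$ |

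Thus information that is worthless to an optimal rule can be valuable to an affine rule, and Table 1 gives its largest possible value.

Section 2 proves the upper and lower bounds. Section 3 applies the upper bounds to inventory, packing and quadratic problems. The appendix shows what fails when an assumption is dropped.

## 2 Main results

Section 2.1 fixes the setting. We prove the upper bounds in Section 2.2 and the matching lower bounds in Section 2.3.

### 2.1 Preliminaries

Let $\zeta=(\zeta_0,\dots,\zeta_m)\in\mathcal Z=\mathcal Z_0\times\dots\times\mathcal Z_m$ and $\alpha\in\mathcal A$. The hybrid adjustable robust counterpart is

$$
\begin{aligned}
(HARC)\quad \inf_{x\in\mathcal X,\ y(\cdot)}\ &\sup_{\zeta\in\mathcal Z,\ \alpha\in\mathcal A} g_0(\zeta_0,\alpha,x,y(\zeta,\alpha))\\
\text{s.t. }\ &g_i(\zeta_i,\alpha,x,y(\zeta,\alpha))\le0, &&\forall\zeta,\alpha,\quad i=1,\dots,m,\\
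&y(\zeta,\alpha)\in\mathcal Y(\alpha,x), &&\forall \zeta,\alpha .
\end{aligned}
$$

The sets $\mathcal X$ and $\mathcal Y(\alpha,x)$ are arbitrary and hold the constraints that do not contain $\zeta$. We call $g_0,\dots,g_m$ the *rows*.

**Definition 1 (Restricted counterparts)** Restricting $(HARC)$ to affine rules $u+V\zeta+W\alpha$ gives $(AARC_{\zeta,\alpha})$. Restricting it to polynomial rules of total degree at most $D$ gives $(PARC^D_{\zeta,\alpha})$. If the rules may not depend on $\zeta$, we write $(AARC_\alpha)$ and $(PARC^D_\alpha)$. Optimal values are denoted by $Opt(\cdot)$.

**Assumptions.** Throughout, $\mathcal A$ is nonempty and compact, and each $\mathcal Z_i$ is nonempty, convex and compact. Except in Section 3.3 and Example 1, the rows have the form

$$
g_i(\zeta_i,\alpha,x,y)=(a_i+P_i\zeta_i+R_i\alpha)^Ty+p_i^T\zeta_i+h_i(\alpha),\tag{1}
$$

where $h_i$ is continuous and all the data may depend on $x$. We also use the following assumptions, of which the first three concern a single row $i$.

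(i) **Fixed recourse in $\zeta$**: $P_i=0$.

(ii) **Fixed recourse in $\alpha$**: $R_i=0$.

(iii) **Symmetry**: $\mathcal Z_i$ or $\mathcal A$ is centrally symmetric.

(iv) **Cost uncertainty**: rows $1,\dots,m$ satisfy (i).

(v) **Nonnegative cost**: $g_0\ge0$ for all $\zeta_0\in\mathcal Z_0$, $\alpha\in\mathcal A$, $x\in\mathcal X$ and $y\in\mathcal Y(\alpha,x)$.

**Definition 2 (Frozen rule)** Fix $x$ and a continuous rule $y$. The rule *frozen at* $\eta\in\mathcal Z$ is $\alpha\mapsto y(\eta,\alpha)$. Put

$$
C_i(s,\zeta,\alpha)=g_i(s,\alpha,x,y(\zeta,\alpha)),\qquad s\in\mathcal Z_i .
$$

This is the value of row $i$ when its parameter equals $s$ and the rule reads $\zeta$. Also put

$$
U_i=\max_{\zeta,\alpha}C_i(\zeta_i,\zeta,\alpha),\qquad L_i=\min_{s,\zeta,\alpha}C_i(s,\zeta,\alpha).
$$

We say that row $i$ *loses at most $\kappa$ at $\eta$* if

$$
\max_{s,\alpha}C_i(s,\eta,\alpha)\le L_i+\kappa\,(U_i-L_i).\tag{2}
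$$

We need two classical facts about real polynomials of degree at most $n$; see [15]. Here $T_n$ is the Chebyshev polynomial.

- **Markov's inequality.** If the polynomial maps $[0,1]$ into an interval of length $U$, then its derivative is at most $n^2U$ in absolute value on $[0,1]$.
- **Chebyshev's growth bound.** If the polynomial is at most $1$ in absolute value on $[-1,1]$, then its absolute value at $\tau\ge1$ is at most $T_n(\tau)\le(2\tau)^n$.

### 2.2 Upper bounds

We freeze the rule at a point that is an average of its own worst cases. Such a point exists by the argument that Nash [13] used for equilibria.

**Lemma 1** *Let $C_i:\mathcal Z_i\times\mathcal Z\times\mathcal A\to\mathbb R$, $i=0,\dots,m$, be continuous. There is an $\eta\in\mathcal Z$ with the following property. For every $i$, there is a finitely supported random pair $(\hat s,\hat\alpha)$ such that $\mathbb E\hat s=\eta_i$ and each value of the pair maximizes $C_i(\cdot,\eta,\cdot)$.*

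*Proof* Let $\Phi_i(\eta)$ be the convex hull of the first components of the maximizers of $C_i(\cdot,\eta,\cdot)$. By Carathéodory's theorem, each of its points is a combination of at most $\dim\mathcal Z_i+1$ such components. By continuity, limits of maximizers are maximizers. Passing to convergent subsequences of the maximizers and their weights therefore shows that $\Phi_i$ has a closed graph.

So $\Phi_0\times\dots\times\Phi_m$ maps the convex compact set $\mathcal Z$ to nonempty convex subsets of $\mathcal Z$ and has a closed graph. By Kakutani's theorem [9], it has a fixed point $\eta$. The weights that express $\eta_i\in\Phi_i(\eta)$ give the distribution of the pair. □

The next two proofs share the following notation. Take $\eta$ from Lemma 1 and fix a row $i$. Translate $\mathcal Z_i$ so that $\eta_i=0$. Define $C(s,s',\alpha)$ as $C_i(s,\zeta,\alpha)-L_i$, evaluated at $\zeta_i=s'$ and $\zeta_j=\eta_j$ for $j\neq i$. With $U=U_i-L_i$, we have

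$$
C(s,s',\alpha)\ge0,\qquad C(s,s,\alpha)\le U,\qquad \mathbb E\hat s=0.\tag{3}
$$

Inequality (2) becomes

$$
F:=\mathbb E\,C(\hat s,0,\hat\alpha)\le\kappa U .
$$

Let $\tilde\alpha$ have the distribution of $\hat\alpha$ and be independent of $\hat s$.

Under Assumption (i), $C(s,0,\alpha)=C(0,0,\alpha)+p_i^Ts$, and hence $F\le U$. So **for every continuous rule, a row that satisfies (i) loses at most $1$ at $\eta$.** Its worst-case value does not increase.

#### 2.2.1 Affine decision rules

**Theorem 1** *For every $x$ and every affine rule, there is one point $\eta\in\mathcal Z$ at which each row $i$ loses at most $\kappa_i$. Here $\kappa_i=1$ if the row satisfies Assumption (i). Otherwise, $\kappa_i$ is the entry of Table 1 selected by whether the row satisfies Assumptions (ii) "Fixed recourse in $\alpha$" and (iii) "Symmetry".*

*Proof* Substituting the affine rule in (1) gives

$$
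C(s,s',\alpha)=c(\alpha)+s^T(v+M\alpha)+s'^T(v'+M'\alpha)+s^TQs'
$$

for a function $c$, vectors $v,v'$ and matrices $M,M',Q$. Under (ii), $M'=0$. Define

$$
\bar c=\mathbb E\,c(\hat\alpha),\qquad b=\mathbb E\,\hat s^TM\hat\alpha,\qquad \gamma=-\mathbb E\,\hat s^TM'\hat\alpha,\qquad \delta=-\mathbb E\,\hat s^TQ\hat s .
$$

Then $F=\bar c+b$. For $t\in[0,1]$, convexity gives $t\hat s\in\mathcal Z_i$. Therefore, by (3),

$$
\begin{aligned}
\bar c+t(b-\gamma)-t^2\delta&=\mathbb E\,C(t\hat s,t\hat s,\hat\alpha)\le U,\\
\bar c-\delta&=\mathbb E\,C(\hat s,\hat s,\tilde\alpha)\ge0,\\
\bar c-\gamma&=\mathbb E\,C(0,\hat s,\hat\alpha)\ge0 .
\end{aligned}\tag{4}
$$

**Case I: no further assumption.** Take $t=\sqrt2-1$, so that $1-t-t^2=t$. By (4),
$$U\ge(1-t-t^2)\bar c+tb=tF.$$
Hence $F\le(1+\sqrt2)U$.

**Case II: (ii) holds.** Now $\gamma=0$. Take $t=(\sqrt5-1)/2$, so that $1-t^2=t$. By (4),
$$U\ge(1-t^2)\bar c+tb=tF.$$
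Hence $F\le\frac{1+\sqrt5}{2}U$.

**Case III: (iii) holds.** Let $\mu\in\{0,1\}$. If $\mathcal Z_i=o-\mathcal Z_i$ for some $o$, then $o\in\mathcal Z_i$ because $0\in\mathcal Z_i$, and

$$
b+\mu(\delta-\gamma)=\mathbb E\,C(o,o,\hat\alpha)-\mathbb E\,C(o-\hat s,o-\mu\hat s,\hat\alpha).
$$

If $\mathcal A=o-\mathcal A$ for some $o$, then

$$
b+\mu(\delta-\gamma)=\mathbb E\,C(0,0,o-\hat\alpha)-\mathbb E\,C(\hat s,\mu\hat s,o-\hat\alpha).
$$

In both situations, (3) yields

$$
b\le U,\qquad b+\delta-\gamma\le U.\tag{5}
$$

Taking $t=0$ in (4) gives $\bar c\le U$. Hence $F\le2U$.

**Case IV: (ii) and (iii) hold.** Again $\gamma=0$. Take $t=(\sqrt5-1)/2$, so that $t+t^2=1$. By (4) and (5),

$$
F=(\bar c+tb-t^2\delta)+t^2(b+\delta)\le(1+t^2)U=\tfrac{5-\sqrt5}{2}\,U.\qquad\square
$$

#### 2.2.2 Nonlinear decision rules

**Theorem 2** *For every $x$ and every continuous rule $y$, there is one point $\eta\in\mathcal Z$ at which the rows satisfying Assumption (i) lose at most $1$ and the following statements hold.*

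*(a) If the rule is separable, that is, $y(\zeta,\alpha)=y^1(\zeta)+y^2(\alpha)$, then every row satisfying Assumption (ii) loses at most $2$.*

*(b) If $y(\cdot,\alpha)$ is a polynomial of degree at most $r$ for each $\alpha$, then every row loses at most $(r+1)^2$.*

*Proof* (a) Since $R_i=0$, we can write $C(s,s',\alpha)=G(s,s')+H(s,\alpha)$ with $H$ affine in $s$. Independence gives $\mathbb EH(\hat s,\tilde\alpha)=\mathbb EH(0,\tilde\alpha)$. Consequently, by (3),

$$
F=\mathbb E\,C(0,0,\tilde\alpha)+\mathbb E\,C(\hat s,\hat s,\hat\alpha)-\mathbb E\,C(\hat s,\hat s,\tilde\alpha)\le2U .
$$

(b) The function $C$ is affine in its first argument and has degree at most $r$ in its second. Fix $s$ and $\alpha$. The polynomial $\pi(t)=t\,C(s,ts,\alpha)$ has degree at most $r+1$. For $t\in[0,1]$,

$$
0\le\pi(t)\le t\,C(s,ts,\alpha)+(1-t)\,C(0,ts,\alpha)=C(ts,ts,\alpha)\le U.
$$

Markov's inequality gives $C(s,0,\alpha)=\pi'(0)\le(r+1)^2U$. □

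**Corollary 1** *Suppose that Assumptions (iv) "Cost uncertainty" and (v) "Nonnegative cost" hold. Then freezing a feasible rule as in Theorem 1 or 2 preserves feasibility, and it multiplies the worst-case cost by at most the factor of row $0$. In particular,*

$$
Opt(AARC_\alpha)\le\kappa_0\,Opt(AARC_{\zeta,\alpha}),\qquad Opt(PARC^r_\alpha)\le(r+1)^2\,Opt(PARC^r_{\zeta,\alpha}).
$$

*Proof* The frozen rule still takes values in $\mathcal Y(\alpha,x)$. For $i\ge1$, the right-hand side of (2) is $U_i\le0$. For $i=0$, it equals $\kappa U_0-(\kappa-1)L_0$, which is at most $\kappa U_0$ by (v). Freezing does not increase the degree of a rule. □

### 2.3 Lower bounds

The lower bounds must hold for all low-degree rules in $\alpha$, whether or not they arise by freezing. We first construct a set on which all such rules are weak.

Write $\alpha=(\sigma,\xi)\in\mathbb R\times\mathbb R^k$. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, let $\mathbf 1$ be their sum, and let $\Delta$ be their convex hull. For $0<\varepsilon\le1$, put

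$$
\mathcal A_\varepsilon=\operatorname{conv}\big([0,\varepsilon]^{k+1}\cup\{(1,e_1),\dots,(1,e_k)\}\big),\qquad \mathcal A^\pm_\varepsilon=\operatorname{conv}(\mathcal A_\varepsilon\cup-\mathcal A_\varepsilon).
$$

We call $(1,e_j)$ the $j$-th *spike*. In the examples below, a rule that ignores $\zeta$ should send a limited resource to coordinate $j$ when spike $j$ occurs. A low-degree polynomial that respects the resource limit on the cube cannot do so for every $j$. To prove this, we combine the symmetrization of Minsky and Papert [12] with Markov's inequality, as Nisan and Szegedy [14] do for Boolean functions.

**Lemma 2** *Let $z:\mathbb R^{k+1}\to\mathbb R^k$ be a polynomial map of degree at most $D$ with $\|z\|_1\le1$ on $[0,\varepsilon]^{k+1}$. Then, for some $j$,*

$$
z_j(1,e_j)\le\theta:=\frac{2(D+1)^2(4/\varepsilon)^D}{k}.
$$

*Proof* Fix $\tau\in[0,\varepsilon]$. Let $\chi\in\{0,1\}^k$ have independent entries with mean $p$, and set
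$$\psi(p)=\mathbb E\,\chi^Tz(\tau,\tau\chi).$$
Then $|\psi|\le1$ on $[0,1]$. A monomial in $\chi$ with $n$ distinct variables has mean $p^n$, so $\psi$ is a polynomial of degree at most $D+1$.

The outcome $\chi=0$ contributes nothing to $\psi$. Each outcome $e_j$ has probability $p+O(p^2)$, and every other outcome has probability $O(p^2)$. Hence

$$
\psi'(0)=S(\tau):=\sum_{j=1}^kz_j(\tau,\tau e_j).
$$

By Markov's inequality, $|S(\tau)|\le2(D+1)^2$. This holds for all $\tau\in[0,\varepsilon]$, and $S$ has degree at most $D$. Chebyshev's growth bound now gives
$$S(1)\le2(D+1)^2\,T_D(2/\varepsilon-1)\le k\theta.\qquad\square$$

#### 2.3.1 Affine decision rules

**Theorem 3** *Let $\kappa$ be an entry of Table 1 and let $k\ge10$. There is a linear problem with $m=0$, no non-adjustable variables, and polytopes $\mathcal Z\subset\mathbb R^k$ and $\mathcal A\subset\mathbb R^{k+1}$ that satisfies Assumption (v) and the assumptions of that entry, and for which*

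$$
U:=Opt(HARC)=Opt(AARC_{\zeta,\alpha})\ge1,
$$

$$
Opt(PARC^D_\alpha)\ge\kappa U-\frac{4(D+1)^2\,32^D}{k}\qquad\text{for all }D\ge1 .
$$

*For the two symmetric entries, both $\mathcal Z$ and $\mathcal A$ are centrally symmetric.*

Taking $D=1$ and $k\to\infty$ shows that Table 1 is sharp.

*Proof* In all cases, $y=(z,w)$ and

$$
\mathcal Y(\alpha)=\{(z,w):\ z\in\mathcal Z,\ w=\alpha\}.
$$

We write the cost as a function $f(\zeta,\alpha,z)$. To put it in the form (1), replace $\alpha$ by $w$ everywhere except in the term $\xi^Tz$. Assumption (ii) thus holds when that term is absent. In each case we choose $\varepsilon\in[\frac18,\frac12]$ and $U\ge1$, and we check four properties.

1. $f\ge0$ on $\mathcal Z\times\mathcal A\times\mathcal Z$.
2. The affine rule $z=\zeta$ costs at most $U$.
3. In some scenario, every $z\in\mathcal Z$ costs at least $U$.
4. At $\zeta=e_j$ and $\alpha=(1,e_j)$, the cost is $\kappa U-z_j$ or $\kappa U-2z_j$.

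Properties 2 and 3 give the two equalities. Property 4 and Lemma 2 give the inequality.

The function $f$ will be affine in each of its three arguments separately. We may therefore check Property 1 at vertices, and Property 2 at the points that generate $\mathcal A$.

**Case I: $\kappa=(1+\sqrt5)/2$ or $\kappa=1+\sqrt2$.** Let $\gamma=0$ for the first value and $\gamma=1$ for the second. Then $t=1/\kappa$ satisfies $t^2+(1+\gamma)t=1$. Take

$$
\mathcal Z=\Delta,\qquad \mathcal A=\mathcal A_\varepsilon,\qquad \varepsilon=\frac{t^2+1/k}{2t},\qquad U=1+t^2,
$$

$$
f=1-\zeta^Tz+\gamma\,\xi^T(\zeta-z)+2t\,\xi^T\zeta .
$$

*Property 1.* Let $\zeta=e_j$ and $z=e_l$. If $j=l$, then $f=2t\xi_j\ge0$. Otherwise, $f\ge1-\gamma\xi_l\ge0$.

*Property 2.* For $z=\zeta$, the cost is $1-\|\zeta\|_2^2+2t\,\xi^T\zeta$. At spike $j$, this is at most $1-\zeta_j^2+2t\zeta_j\le U$. On the cube, it is at most $1-1/k+2t\varepsilon=U$.

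*Property 3.* At $\zeta=\mathbf 1/k$ and $\alpha=(0,\varepsilon\mathbf 1)$, every $z\in\Delta$ costs $U$.

*Property 4.* The cost is $1+\gamma+2t-(1+\gamma)z_j$, and $t(1+\gamma+2t)=1+t^2=U$.

**Case II: $\kappa=2$.** Take

$$
\mathcal Z=\{\zeta:\|\zeta\|_1\le1\},\qquad \mathcal A=\mathcal A^\pm_{1/2},\qquad U=1,\qquad f=1-\zeta^Tz+\xi^T(\zeta-z).
$$

*Property 1.* On $\mathcal A$ we have $|\xi_j|+|\xi_l|\le1$ for $j\ne l$. Let $\zeta$ and $z$ be signed unit vectors. If $z=\zeta$, then $f=0$. If $z=-\zeta$, then $f=2+2\xi^T\zeta\ge0$. Otherwise they have different supports, and $f=1+\xi^T(\zeta-z)\ge0$.

*Properties 2–4.* The rule $z=\zeta$ costs $1-\|\zeta\|_2^2\le1$. At $\zeta=0$ and $\alpha=0$, every $z$ costs $1$. At $\zeta=e_j$ and spike $j$, the cost is $2-2z_j$.

**Case III: $\kappa=(5-\sqrt5)/2$.** Let $t=(\sqrt5-1)/2$, so that $t^2=1-t$, and let $\beta=3t-1>0$. Take

$$
\mathcal Z=\{\zeta:\|\zeta\|_1\le1\},\qquad \mathcal A=\mathcal A^\pm_\varepsilon,\qquad \varepsilon=\frac{t^2/2+1/k}{2t},\qquad U=1+2t=\sqrt5 .
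$$

The three quantities

$$
\lambda=\frac{1+\mathbf 1^T\zeta}{2},\qquad \mu=\frac{1+\mathbf 1^Tz}{2},\qquad \nu=\frac{1+\sigma}{2}
$$

lie in $[0,1]$. Let $f=G+H$, where

$$
G=1-(1-\lambda)\mu-\zeta^Tz,\qquad H=\beta\lambda\nu+t\big(1+(2\xi-\sigma\mathbf 1)^T\zeta\big).
$$

*Property 1.* On $\mathcal A$ we have $\|2\xi-\sigma\mathbf 1\|_\infty\le1$, so $H\ge0$. At $\zeta=e_j$, we have $G=1-z_j\ge0$. At $\zeta=-e_j$, we have $G=1-\mu+z_j$, which is nonnegative for each $z=\pm e_l$.

*Property 2.* For $z=\zeta$, put $s=\mathbf 1^T\zeta\in[-1,1]$. Then

$$
G=1-\lambda(1-\lambda)-\|\zeta\|_2^2\le1-\frac{1-s^2}{4}-\frac{s^2}{k}\le1-\frac1k.\tag{6}
$$

At spike $j$, we have $H=\beta\lambda+2t(1-\lambda)+2t\zeta_j$. Using $\|\zeta\|_2^2\ge\zeta_j^2$ and $\beta-2t=-t^2$, we get

$$
f-U\le(1-\lambda)(t^2-\lambda)-(\zeta_j-t)^2 .
$$

The right-hand side is nonpositive if $\lambda\ge t^2$. If $\lambda<t^2$, then
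$$\zeta_j\le\tfrac12(\|\zeta\|_1+\mathbf 1^T\zeta)\le\lambda<t,$$
so the right-hand side is at most
$$(1-\lambda)(t^2-\lambda)-(\lambda-t)^2=-(1-t)^2\lambda\le0.$$

At a negated spike, $\nu=0$. Hence $H\le2t$ and $f\le U$.

It remains to treat the cubes $\pm[0,\varepsilon]^{k+1}$. At $\zeta=e_j$ and at $\zeta=-e_j$, respectively, $H$ equals

$$
\frac\beta2+t+2t\xi_j-\frac{t^2}{2}\sigma\qquad\text{and}\qquad t(1-2\xi_j+\sigma).
$$

On either cube, both expressions are at most $\beta/2+t+2t\varepsilon=2t+1/k$. Since $H$ is affine in $\zeta$, this bound holds on all of $\mathcal Z$. Together with (6), it gives $f\le U$.

*Property 3.* At $\zeta=\mathbf 1/k$ and $\alpha=(0,\varepsilon\mathbf 1)$, we have $H=2t+1/k$ and $G=1-\mathbf 1^Tz/k\ge1-1/k$.

*Property 4.* The cost is $1+\beta+2t-z_j=5t-z_j$, and $5t=\kappa\sqrt5$. □

**Remark 1** These problems satisfy the assumptions of [11, Corollary 1], after writing $w=\alpha$ as two inequalities and adding the redundant bound $\|w\|_\infty\le1$. Unrestricted rules can therefore ignore $\zeta$ without loss. Affine rules that read $\zeta$ lose nothing either. The loss appears only when the two restrictions are combined.

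#### 2.3.2 Nonlinear decision rules

**Theorem 4** *Let $D,r\ge1$ and $0<\rho\le1$. For each statement below, there is a linear problem with $m=0$ that satisfies Assumptions (ii) and (v) and for which the statement holds.*

*(a) A feasible continuous separable rule, affine in $\alpha$, costs at most $1+\rho$, while $Opt(PARC^D_\alpha)\ge2-\rho$.*

*(b) A feasible polynomial rule of degree $r$ in $\zeta$, affine in $\alpha$, costs at most $1$, while $Opt(PARC^D_\alpha)\ge(r+1)^2-\rho$.*

*Proof* Let $\mathcal Z=\Delta$ and $\mathcal A=\mathcal A_\varepsilon$. Consider the uncertain problem

$$
\min_{z,w}\ \zeta^Tw\qquad\text{s.t.}\quad w+Bz\ge a\mathbf 1+N\xi,\quad w\ge0,\quad z\in\Delta .
$$

It divides $B$ units of free stock among $k$ products and buys the shortfall at prices $\zeta$. By Lemma 2, every feasible rule of degree at most $D$ in $\alpha$ alone costs at least $a+N-B\theta$ at some spike $j$ with $\zeta=e_j$. We choose $a,N,B,\varepsilon$ independently of $k$, so $B\theta\le\rho$ for large $k$.

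(a) Take $a=N=1$, $\varepsilon=\rho$ and $B=1/(4\rho)$. The rule

$$
z=\zeta,\qquad w_j=\xi_j+\max\{1-B\zeta_j,0\}
$$

is feasible. On the cube, it costs at most $1+\rho$. At spike $j$, it costs at most

$$
\zeta_j+\zeta_j\max\{1-B\zeta_j,0\}+\sum_{l\ne j}\zeta_l\le1+\frac1{4B}=1+\rho .
$$

(b) Take $a=0$, $N=(r+1)^2$, $\varepsilon=1/N$ and $B=N^2$. Let

$$
\pi(\tau)=\frac{1-T_{r+1}(1-2\tau)}{2},\qquad q(\tau)=\frac{\pi(\tau)}{\tau}.
$$

Then $\pi$ maps $[0,1]$ into $[0,1]$, and $q$ is a polynomial of degree $r$ with $q(0)=T'_{r+1}(1)=N$. Markov's inequality for $\pi$ gives $0\le q\le N$ on $[0,1]$. Applying it to $q$ then gives $q(\tau)\ge N-r^2N\tau\ge N-B\tau$ on $[0,1]$.

Since $0\le\xi_j\le1$, the rule

$$
z=\zeta,\qquad w_j=\xi_j\,q(\zeta_j)
$$

is feasible. Its cost is $\sum_j\xi_j\pi(\zeta_j)$. At a spike, this is at most $1$. On the cube, it is at most $\varepsilon N\sum_j\zeta_j=1$.

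In both parts the cost is affine in $\alpha$, so the bounds extend to all of $\mathcal A_\varepsilon$. □

Both factors in Theorem 2 are therefore sharp.

**Remark 2** The rule in Theorem 4(b) has total degree $r+1$. For total degree $r\ge2$, it follows that the best constant relating $Opt(PARC^r_\alpha)$ to $Opt(PARC^r_{\zeta,\alpha})$ in Corollary 1 lies between $r^2$ and $(r+1)^2$. We have not determined its exact value.

## 3 Applications

In this section, we apply the upper bounds to three problem classes related to those in [11]. We do not claim that the constants are sharp within these classes.

### 3.1 Inventory system problem with correlated costs

Consider the inventory problem of [1], with a nonnegative production plan $y$, demands $\alpha$ and nonnegative unit costs $\zeta$. In [11, Section 3.2], the costs lie in a box and can be replaced by their upper bounds. Suppose instead that they lie in any convex compact set, independently of the demands.

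The objective is $\zeta^Ty$, and no constraint contains $\zeta$. By Corollary 1, affine rules in the demands alone are within a factor $(1+\sqrt5)/2$ of affine rules in costs and demands. If the demand set is a box or an ellipsoid, the factor is $(5-\sqrt5)/2$. This also covers the multi-stage version, because freezing leaves $W$ unchanged and hence preserves nonanticipativity.

If the cost set is the convex hull of a list of scenarios and the demand set is a polytope given by inequalities, then $(AARC_\alpha)$ is a linear program of polynomial size. Its value thus approximates, within these factors, the value of $(AARC_{\zeta,\alpha})$, which contains the generally non-concave term $\zeta^TV\zeta$.

### 3.2 Two-stage packing problems

Following [5], consider maximizing the worst-case profit $c^Tx+d(\alpha)^Ty$ subject to

$$
Ax+B(\zeta,\alpha)y\le h,\qquad x,y\ge0 .
$$

Assume that $A$, $B(\zeta,\alpha)$ and $h$ are nonnegative, that $d$ is affine, and that row $i$ of $B$ is affine in $(\zeta_i,\alpha)$. Assumption (iv) may fail here.

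For a feasible affine rule, constraint $i$ has $L_i\ge-h_i$ and $U_i\le0$. By Theorem 1, some frozen rule keeps the worst-case profit and uses at most $(1+\sqrt2)h_i$ of each resource. Dividing $x$ and this rule by $1+\sqrt2$ restores feasibility. Hence affine rules that ignore $\zeta$ earn at least a fraction $\sqrt2-1$ of the affine optimum, for any number of constraints. If $B$ does not depend on $\alpha$, the fraction is $(\sqrt5-1)/2$.

### 3.3 Quadratic objectives

Add a term $y^TH(\zeta_0)y$ to the objective, with $H$ affine, and keep Assumptions (iv) and (v). For an affine rule, $C_0$ is then affine in its first argument and quadratic in its second. The proof of Theorem 2(b) uses only these properties and (3). With $r=2$, it gives

$$Opt(AARC_\alpha)\le9\,Opt(AARC_{\zeta,\alpha}).$$

## 4 Conclusion

Without fixed recourse, the equality in [11, Corollary 2] fails, even for linear problems in which an affine rule is fully optimal. For linear problems with cost uncertainty and a nonnegative cost, it survives as a dimension-free approximation, whose exact constants are given in Table 1. For rules of degree $r$ in the constraint-wise parameters, the exact constant is $(r+1)^2$. In our examples, giving the remaining rule any fixed higher degree does not reduce the asymptotic loss. The exact constant for total degree $r\ge2$ remains open.

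## References

1. A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.
2. D. Bertsimas, S. ten Eikelder, D. den Hertog, and N. Trichakis. Pareto adaptive robust optimality via a Fourier–Motzkin elimination lens. arXiv:2012.04419.
3. D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2):284–305, 2010.
4. D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134(2):491–531, 2012.
5. D. Bertsimas, V. Goyal, and B. Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150(2):281–319, 2015.
6. D. Bertsimas, V. Goyal, and X. A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36(1):24–54, 2011.
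7. D. Bertsimas, L. Na, B. Stellato, and I. Wang. The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369.
8. O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163.
9. S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8(3):457–459, 1941.
10. V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.
11. A. Marandi and D. den Hertog. When are static and adjustable robust optimization with constraint-wise uncertainty equivalent? Manuscript, *Optimization Online*. A later version appeared in *Mathematical Programming*, 170:555–568, 2018. Result numbers refer to the manuscript.
12. M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
13. J. F. Nash. Equilibrium points in $n$-person games. *Proceedings of the National Academy of Sciences*, 36(1):48–49, 1950.
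14. N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.
15. T. J. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, 1990.
16. G. Xu and G. A. Hanasusanto. Improved decision rule approximations for multi-stage robust optimization via copositive programming. arXiv:1808.06231.

## Appendix: Counterexamples when an assumption is dropped

Each example violates one assumption of Corollary 1, and in each case no constant factor exists.

**Example 1 (Linear rows)** Let $N\ge1$, $\mathcal Z=\Delta$ and $\mathcal A=\mathcal A_{1/N}$. Consider

$$
\min_{z,w}\ \sum_{j=1}^k\zeta_j\max\{Nw_j-N^2z_j,\,0\}\qquad\text{s.t.}\quad z\in\Delta,\quad w=\xi .
$$

The cost is nonnegative, linear in $\zeta$ and convex in $(z,w)$, so [11, Corollary 1] applies as in Remark 1. The affine rule $z=\zeta$ costs at most $1$ on the cube and at most $\max_\tau\tau(N-N^2\tau)=1/4$ at a spike. By convexity in $\xi$, we have $Opt(AARC_{\zeta,\alpha})\le1$.

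On the other hand, Lemma 2 gives $Opt(PARC^D_\alpha)\ge N-N^2\theta$. For fixed $D$, this tends to $N$ as $k\to\infty$, and $N$ is arbitrary. □

**Example 2 ("Cost uncertainty")** Let $\zeta,\alpha\in[-1,1]$, let the cost be zero, and impose

$$
\alpha z-\zeta w\le0,\qquad |z|\le1,\qquad w=\alpha .
$$

The affine rule $z=\zeta$ is feasible. A rule that ignores $\zeta$ must satisfy $\alpha z(\alpha)\le-|\alpha|$, which forces $z(\alpha)=-\operatorname{sign}\alpha$ for $\alpha\ne0$. Such rules exist, but all of them are discontinuous. Hence $(PARC^D_\alpha)$ is infeasible for every $D$. □

**Example 3 ("Nonnegative cost")** Subtract $U$ from the cost in any problem of Theorem 3. For large $k$, this gives $Opt(AARC_{\zeta,\alpha})=0<Opt(AARC_\alpha)$. □
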